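# When Is Adaptivity Worthless? Exactly Optimal Strategies for Probing Graph Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected subgraph of a known moldgraph is drawn at random, and we must discover one of its spanning trees through edge queries that may return false negatives. The optimal fully-adaptive strategy cannot be learned in general, so Stouras' thesis competes with a non-adaptive benchmark. We ask when a query order fixed in advance attains the fully-adaptive optimum *exactly*.

For simple moldgraphs, noisy queries and distributions of full support, this happens for all query costs if and only if the edges fail independently, conditioned on connectivity. With unit costs, a fixed order also remains optimal under common-cause failures of unknown severity, and a near-optimal order can be learned from polynomially many samples. Finally, when the hidden set is a matroid basis, querying the most likely basis (adjusted for costs) is always optimal if and only if the log-probabilities form a valuated matroid.

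**Key words**

Data-Driven Algorithms, Adaptivity Gap, Graph Connectivity, Noisy Queries, Index Rules, Valuated Matroids

# Chapter 1. Introduction

A crew inspecting a damaged network can follow a checklist, or it can replan after every inspection. Replanning looks valuable whenever failures are correlated, since each answer then says something about the other links. The promise that the network is still connected already creates such correlations. If one link of a small cut is down, the others become more likely to be up.

Stouras [Sto22], building on Chawla et al. [CGT+20], formalized this task as discovering a spanning tree in a random connected subgraph of a *moldgraph*. A few edges can encode the location of all the others, so the thesis sets the optimal Fully-Adaptive strategy aside as a benchmark. It describes that strategy by an exponentially large Markov Decision Process and treats one instance, the triangle, numerically.

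Our question is which distributions allow this process to be solved by a checklist, where the crew does nothing more than skip links whose endpoints it has already connected.

## 1.1 Contributions

We call such strategies *Fixed-Order*. Our main tool is an identity, valid for every strategy and distribution, that expresses the expected query cost through the weights of the discovered edges in all possible subgraphs. Bounding the optimal cost then becomes a family of minimum spanning tree problems.

a) **Exact optimality (Theorem 3.3.2).** On every moldgraph, an explicit Fixed-Order strategy is optimal for independent failures conditioned on connectivity, and for weighted random spanning trees. Costs and error rates may vary by edge. In the unit-cost model of [Sto22], the number of surviving edges may also have an arbitrary law.

b) **Learning (Theorem 3.4.1).** In that unit-cost family, polynomially many samples yield a strategy within an additive $\epsilon$ of the Fully-Adaptive optimum.

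c) **A converse (Theorem 3.5.1).** On a simple moldgraph with noisy queries, conditioned independence is the *only* full-support model in which adaptivity is worthless for all costs.

d) **Beyond fixed orders (Theorem 3.6.2).** For a hidden matroid basis, we characterize the distributions for which querying the most likely basis is optimal.

## 1.2 Organization

Chapter 2 reviews the closest earlier results. Chapter 3 contains our work, and one proof is deferred to Appendix A.

# Chapter 2. Index Rules for Stochastic Search

**One hidden object.** If one object is hidden in one of several boxes and can be overlooked, it is optimal to search where the chance of detection per unit cost is largest. This rule is due to Blackwell and others (see [Bla65]). It solves our problem on two vertices with one realized edge. Smith and Kimeldorf [SK75] search for one of many multinomially placed objects and characterize when a similarly simple rule is optimal. Our converse is in the same spirit.

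**Independent elements.** Weitzman's rule [Wei79] has an amortized proof due to Kleinberg, Waggoner and Weyl [KWW16]. It was extended to matroids by Singla [Sin18] and to multi-stage inspections by Gupta et al. [GJSS19]. Diwan et al. [DHKS26, Theorem 4.1] show that a Kruskal-type order optimally determines the components of a graph with independent edges. We borrow the idea of charging query costs to successful queries from the amortized proofs.

These theorems need independence, which conditioning on connectivity destroys. One cannot simply subtract the cost of the disconnected outcomes, because that cost depends on the strategy. The conditioned problem is classical for noiseless $k$-out-of-$n$ systems [BD81].

**Correlated elements.** For an explicit list of scenarios and noiseless queries, Navidi, Kambadur and Nagarajan [NKN20] approximate the Fully-Adaptive optimum within a factor logarithmic in the rank and the number of scenarios. Our distributions typically have exponentially many scenarios. Ghuge, Moondra and Singh [GMS26] give approximation algorithms for correlated certification problems, and Fotakis et al. [FGP+23] study noisy connectivity in the worst case.

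Choi [Cho26] shows that gross substitutes characterize index rules in bundle search. There the condition concerns the searcher's valuation, whereas in Section 3.6 it concerns the logarithm of the prior.

# Chapter 3. Graph Connectivity

## 3.1 Problem Definition

The moldgraph $G=(V,E)$ is connected and loopless, with $n\ge2$ vertices and $m$ edges. A set $S\subseteq E$ is *connected* if $(V,S)$ is. Nature draws a connected set $S$ with probability $\mu(S)$, and $\mu$ is zero on all other sets.

A query to $e$ costs $c_e>0$. If $e\notin S$, the answer is "No". If $e\in S$, the answer is "Yes" with probability $p_e\in(0,1]$, independently each time. We write $q_e=1-p_e$ and use $0^0=1$. An edge is *discovered* once it answers "Yes", and the search ends when the discovered set is connected.

The noisy setting of [Sto22] has $c_e=1$ and $p_e=p$. Its basic model has $p=1$.

## 3.2 Classes of Algorithms Based on Adaptivity

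**Definition 3.2.1.** A *Fully-Adaptive (FA)* strategy may use all earlier answers to choose a query. A *Fixed-Order (FO)* strategy follows a predetermined sequence of edges, with repetitions, and skips any edge whose endpoints are already joined by discovered edges. The infimal expected costs are $\mathrm{OPT}_{FA}$ and $\mathrm{OPT}_{FO}$.

Thus FO strategies are the Partially-Adaptive strategies of [CGT+20] with skipping allowed.

We may assume that a strategy never queries a discovered edge and never repeats a query with $p_e=1$, since those answers can be simulated. Randomized strategies are mixtures, so we consider only deterministic ones. We define a strategy on all sequences of answers. It can then be run on any $Y\subseteq E$, even when $\mu(Y)=0$.

To *truncate* a strategy is to switch to round-robin querying after $L$ queries. This adds at most a constant times $\Pr[\text{more than }L\text{ queries}]$ to its cost, which tends to zero as $L\to\infty$ if the cost is finite. Hence $\mathrm{OPT}_{FA}$ is the infimum over truncated strategies, and these terminate almost surely on every connected $Y$.

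## 3.3 Competing with the Fully-Adaptive Benchmark

**Definition 3.3.1.** The distribution has *weights* $\lambda_e>0$ and *size profile* $g\ge0$ if
$$\mu(S)=g(|S|)\,\lambda^S\quad\text{for all connected }S,\qquad\text{where }\lambda^S=\prod_{e\in S}\lambda_e .$$

We treat three cases.

- **(I)** $g$ is constant. The edges survive independently with odds $\lambda_e$, conditioned on connectivity.
- **(T)** $g$ is supported on $n-1$. The realized graph is a weighted random spanning tree.
- **(U)** $g$ is arbitrary and $c_e/p_e$ is the same for all edges, as in [Sto22].

Case (U) includes common-cause failures. Draw a severity parameter $\theta>0$ from any law, let the edges survive independently with odds $\theta\lambda_e$, and condition on connectivity.

The *key* of the $j$-th query to $e$ is
$$\kappa_e(j)=\frac{c_e}{p_e}\Big(1+\frac{q_e^{1-j}}{\lambda_e}\Big)\ \text{ in case (I)},\qquad \kappa_e(j)=\frac{c_e}{p_e}\cdot\frac{q_e^{1-j}}{\lambda_e}\ \text{ in cases (T) and (U)}.$$
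Keys increase to infinity with $j$, and $\kappa_e(2)=\infty$ when $p_e=1$. Ties are broken by a fixed order on $E$.

**Algorithm 1: Querying cuts by smallest key**

```
D ← ∅;  j_e ← 1 for every edge e
while D is not connected do
    Choose any cut that contains no edge of D
    Query the edge e of this cut with the smallest key κ_e(j_e)
    if "Yes" then D ← D + e else j_e ← j_e + 1
end
```

One implementation is Fixed-Order: sort all pairs $(e,j)$ of finite key by their keys. Each query that is not skipped has the smallest current key among all edges joining different components of $D$. In particular, it has the smallest key in the cut around either of its components.

**Theorem 3.3.2.** *In cases (I), (T) and (U), Algorithm 1 has expected cost exactly $\mathrm{OPT}_{FA}$, however the cuts are chosen. In particular, $\mathrm{OPT}_{FO}=\mathrm{OPT}_{FA}$.*

The optimal order depends neither on the topology of $G$ nor, in case (U), on $g$. The thesis separates cut selection from cut querying. For these distributions, only the second part matters.

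The proof rests on an identity for arbitrary distributions. Let $N_e\ge1$ be independent geometric variables with parameters $p_e$. In a run on $Y$, an edge $e\in Y$ first answers "Yes" at its $N_e$-th query. Let $D(Y,N)$ be the set of edges that the strategy discovers in this run.

**Lemma 3.3.3.** *For every $\mu$, the expected cost of any strategy equals*
$$\sum_{Y\subseteq E}\mathbf E_N\Big[\sum_{e\in D(Y,N)}w_e(Y,N)\Big],\qquad w_e(Y,N)=\frac{c_e}{p_e}\Big(\mu(Y)+\mu(Y-e)\,q_e^{1-N_e}\Big).$$

*Proof of Lemma 3.3.3.* Fix an edge $e$, a set $R\subseteq E-e$ and an integer $j\ge1$, with $j=1$ if $p_e=1$. Let $\mathcal A$ be the event that the run on $R$ queries $e$ at least $j$ times. This event is independent of $N_e$.

The runs on $R$ and $R+e$ agree until $e$ answers "Yes". So the run on $R+e$ makes a $j$-th query to $e$ exactly when $\mathcal A$ holds and $N_e\ge j$. Over these two realizations, that query contributes
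$$c_e\Pr[\mathcal A]\big(\mu(R)+\mu(R+e)\,q_e^{j-1}\big)$$
to the expected cost.

On the other side, the event that $e\in D(R+e,N)$ and $N_e=j$ has probability $\Pr[\mathcal A]\,p_eq_e^{j-1}$. Multiplying by $w_e(R+e,N)$ gives the same quantity. All terms are nonnegative, so we may sum over $e$, $R$ and $j$. □

*Proof of Theorem 3.3.2.* A truncated strategy discovers a spanning tree of every connected $Y$. Writing $\mathrm{MST}$ for the minimum weight of a spanning tree, Lemma 3.3.3 gives
$$\mathrm{OPT}_{FA}\ \ge\sum_{Y\text{ connected}}\mathbf E_N\big[\mathrm{MST}\big(Y;w(Y,N)\big)\big].\tag{3.1}$$

Fix a connected $Y$ and a vector $N$. Let $B$ be the minimum spanning tree of $Y$ for the keys $\kappa_e(N_e)$, which is unique after tie-breaking.

We first show that Algorithm 1 discovers exactly $B$. Every cut meets $Y$, and every $f\in Y$ has current key at most $\kappa_f(N_f)$. So no query has key above $\max_{f\in Y}\kappa_f(N_f)$, and the algorithm terminates. When $e$ answers "Yes", $\kappa_e(N_e)$ is the smallest current key in the chosen cut. It is therefore also the smallest of the keys $\kappa_f(N_f)$ over the edges of $Y$ in that cut. By the cut property, $e\in B$.

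It remains to show that $B$ also minimizes $w(Y,N)$. If $e$ is not a bridge of $Y$, then $\mu(Y-e)=g(|Y|-1)\lambda^Y/\lambda_e$. Substituting gives
$$w_e(Y,N)=\begin{cases}\mu(Y)\,\kappa_e(N_e)&\text{in case (I)},\\[2pt] g(|Y|-1)\lambda^Y\,\kappa_e(N_e)&\text{in case (T)},\\[2pt] (c_e/p_e)\,\mu(Y)+g(|Y|-1)\lambda^Y\,\kappa_e(N_e)&\text{in case (U)}.\end{cases}$$
In case (T) we used that $Y$ contains a cycle, so $\mu(Y)=0$.

Thus in each case $w_e=a_Y+b_Y\kappa_e(N_e)$ on the non-bridges, with $b_Y\ge0$. Every spanning tree of $Y$ contains all the bridges and the same number of non-bridges. Hence $B$ minimizes $w$, and by Lemma 3.3.3 the algorithm attains (3.1). □

For a uniform spanning tree in the noisy setting, the optimal strategy is therefore round-robin with skipping, and we can read off its cost.

**Corollary 3.3.4.** *Let $c_e=1$ and $p_e=p=1-q<1$, and let the realized graph be a uniform spanning tree $T$. If $\ell_T(f)$ is the distance in $T$ between the endpoints of $f$, then*
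$$\mathrm{OPT}_{FA}=\mathbf E\sum_{f\in E}\log_{1/q}\ell_T(f)+O_p(m).$$
*For $G=K_n$ this equals $\tfrac12\,m\log_{1/q}n+O_p(m)$.*

*Proof of Corollary 3.3.4.* Each tree edge costs $1/p$ in expectation. An edge $f\notin T$ is queried $M$ or $M-1$ times, where $M$ is the largest $N_e$ on its tree path. The maximum of $\ell$ independent geometric variables has mean $\log_{1/q}\ell+O_p(1)$. This proves the first formula.

In $K_n$, the Meir–Moon formula [MM70] states that
$$\Pr[\ell_T(f)=k]=\frac{k+1}{n}\prod_{i=2}^k\Big(1-\frac in\Big).$$
This is $O\big(\frac kn e^{-k^2/2n}\big)$, so $\mathbf E\,|\ln(\ell_T(f)/\sqrt n)|=O(1)$. □

For the triangle with $p=1/2$ we have $\mathbf E[M]=8/3$. The missing edge receives $8/3$, $7/3$ or $5/3$ queries in expectation, according to its place in the round. The optimum is therefore $4+20/9=56/9\approx6.22$. Lemma 4.3.3 of [Sto22] reports $9.323$ for this instance, but round-robin already costs less than that in the stated model.

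## 3.4 Learning a Near-Optimal Probing Order

In case (U) the order does not involve $g$, so only the ratios of the weights have to be learned.

**Theorem 3.4.1.** *Let $c_e=1$ and $p_e=p$, and let $\mu$ be as in Definition 3.3.1, with $\lambda$ and $g$ unknown. Using $\mathrm{poly}(m,1/p,1/\epsilon,\log(1/\delta))$ samples and time, one can find an FO strategy that, with probability at least $1-\delta$, has expected cost at most $\mathrm{OPT}_{FA}+\epsilon$.*

The proof is in Appendix A.

## 3.5 Independence Is Necessary

**Theorem 3.5.1.** *Let $G$ be simple, let $\mu(S)>0$ for every connected $S$, and fix a common $p_e=p\in(0,1)$. Then $\mathrm{OPT}_{FO}=\mathrm{OPT}_{FA}$ for every cost vector if and only if $\mu$ is of type (I).*

We use two lemmas about searching a single cut $K$. Let $\nu$ assign a positive weight to each nonempty subset of $K$, and let $q=1-p$. For a nonempty $W\subseteq K$, positive costs on $W$ and a sequence $\tau\in W^{\mathbb N}$, define
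$$C_\nu(\tau)=\sum_{j\ge1}c_{\tau_j}\,h(z^{(j)}),\qquad h(z)=\sum_{\emptyset\ne A\subseteq W}\nu(A)\prod_{e\in A}z_e,\qquad z^{(j)}_e=q^{|\{i<j\,:\,\tau_i=e\}|}.$$
This is the expected cost of following $\tau$ until the first "Yes", summed over realized sets $A\subseteq W$ with weights $\nu(A)$.

Call $\nu$ and $\nu'$ *compatible* if, for every $W$ and all positive costs, some sequence minimizes both $C_\nu$ and $C_{\nu'}$.

**Lemma 3.5.2.** *Compatible weight functions are proportional.*

*Proof of Lemma 3.5.2.* We proceed in three steps.

**1. Optimal sequences are eventually sorted.** An optimal $\tau$ has finite cost. Since $h(z)\ge\nu(\{e\})z_e$, it contains every $e\in W$ infinitely often, so $z^{(j)}\to0$.

Suppose $\tau_j=e\ne f=\tau_{j+1}$. A query to $e$ lowers $h$ by $p\,z_e\partial_eh$. Swapping the two queries cannot reduce the cost, so at $z=z^{(j)}$,
$$z_e\,\partial_eh(z)/c_e\ \ge\ z_f\,\partial_fh(z)/c_f .\tag{3.2}$$

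Give the $(t+1)$-st occurrence of $e$ the *value* $\nu(\{e\})q^t/c_e$. The values lie in finitely many geometric progressions of ratio $q$, so ratios of distinct values are bounded away from $1$. Since $\partial_eh(z^{(j)})\to\nu(\{e\})$, inequality (3.2) shows that the values along $\tau$ are eventually nonincreasing.

**2. Singletons.** Suppose that $\nu(\{e\})/\nu(\{f\})<\nu'(\{e\})/\nu'(\{f\})$. Take $W=\{e,f\}$ and choose $c_e/c_f$ strictly between these ratios. For large $t$, Step 1 applied to $\nu$ puts the $t$-th occurrence of $f$ before the $t$-th occurrence of $e$. Applied to $\nu'$, it puts it after. This contradicts compatibility, so we may rescale $\nu'$ to agree with $\nu$ on singletons.

**3. Larger sets.** Suppose that $\nu\neq\nu'$, and take a minimal $W$ with $\Delta=\nu'(W)-\nu(W)\ne0$. Then $|W|\ge2$. Fix $f\in W$, give it cost $M>1$, and give the other edges of $W$ cost $1$.

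Let $v(M)$ and $v'(M)$ be the minima of $C_\nu$ and $C_{\nu'}$, and let $\tau^M$ be a common minimizer. Put
$$F(M)=\sum_{j\,:\,\tau^M_j=f}q^{j-1}>0 .$$
The two objectives differ only in the term $A=W$, so
$$v'(M)-v(M)=\Delta\,\big(1/p+(M-1)F(M)\big).$$
Both $v$ and $v'$ are finite and concave, hence continuous. Therefore $F$ is continuous on $(1,\infty)$.

Next we show that $F(M)\to0$ as $M\to\infty$. Counting only the queries to $f$, and only for $A=\{f\}$ and $A=W$, gives
$$v(M)\ge M\big(\nu(\{f\})/p+\nu(W)F(M)\big).$$
For an upper bound, query every other edge of $W$ exactly $k$ times and then use round-robin. Any $A\ne\{f\}$ reaches the second phase with probability at most $q^k$. Hence
$$\limsup_{M\to\infty}v(M)/M\le\nu(\{f\})/p+O(q^k)$$
for every $k$, and $F(M)\to0$. Being continuous and nonconstant, $F$ takes uncountably many values.

However, for all but countably many $M$, no value of $f$ equals a value of another edge. For such $M$, Step 1 shows that eventually every other edge occurs exactly once between consecutive occurrences of $f$. The positions of $f$ then form an eventually periodic set, and there are only countably many such sets. So $F$ takes only countably many values, a contradiction. □

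**Lemma 3.5.3.** *In the setting of Theorem 3.5.1, suppose that $\mathrm{OPT}_{FO}=\mathrm{OPT}_{FA}$ for all costs. Let $K$ be the cut between $U$ and $V\setminus U$. Let $R\neq R'$ be edge sets that each have exactly the components $U$ and $V\setminus U$. Then $\nu(A)=\mu(R\cup A)$ and $\nu'(A)=\mu(R'\cup A)$ are compatible.*

*Proof of Lemma 3.5.3.* Fix $W\subseteq K$ and its costs, and give every other edge cost $\epsilon$.

For $Q\subseteq E\setminus W$, an *informed* strategy is told that $S\setminus W=Q$ and starts with $Q$ discovered. Let $v_Q$ be the infimum of $\mathbf E[\text{cost}\cdot\mathbf 1\{S\setminus W=Q\}]$ over informed strategies. For $Q=R$ or $Q=R'$, the first "Yes" in $W$ ends the search. Hence $v_R=\inf C_\nu$ and $v_{R'}=\inf C_{\nu'}$.

We claim that
$$\limsup_{\epsilon\to0}\mathrm{OPT}_{FA}\le\sum_Qv_Q.\tag{3.3}$$
For each $Q$, choose a truncated informed strategy whose cost on $W$ is within $\gamma$ of $v_Q$. Its round-robin phase ranges over all of $E$, so its expected number of queries is bounded even if its information is wrong. Now query each edge outside $W$ up to $L'$ times, and run the strategy chosen for the discovered set. That set differs from $S\setminus W$ with probability at most $mq^{L'}$. Letting $\epsilon\to0$, then $L'\to\infty$, then $\gamma\to0$ proves (3.3).

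Consider an FO strategy of finite cost, and let $\tau$ be the restriction of its sequence to $W$. By full support, $\tau$ is infinite. On the event $S\setminus W=Q$ the strategy pays at least $v_Q$, since an informed strategy can simulate it. If $Q$ is $R$ or $R'$, no edge of $W$ is skipped before the first "Yes" in $W$. The total cost is therefore at least
$$C_\nu(\tau)+C_{\nu'}(\tau)+\sum_{Q\ne R,R'}v_Q .$$

Together with (3.3) and the hypothesis, this gives $\inf(C_\nu+C_{\nu'})\le\inf C_\nu+\inf C_{\nu'}$. Each objective is a sum of nonnegative continuous functions on the compact space $W^{\mathbb N}$, and so is lower semicontinuous. The infimum on the left is therefore attained, and its minimizer minimizes both objectives. □

*Proof of Theorem 3.5.1.* Sufficiency is Theorem 3.3.2. For necessity, take a connected $S$ and distinct edges $f,f'\notin S$, and fix a spanning tree $T\subseteq S$.

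Since $G$ is simple, $f$ and $f'$ have different paths in $T$. After possibly exchanging their names, some edge of $T$ lies on the path of $f$ but not on that of $f'$. Its fundamental cut $K$ contains $f$ but not $f'$.

Apply Lemmas 3.5.3 and 3.5.2 to $R=S\setminus K$ and $R'=R+f'$. Comparing the nonempty sets $S\cap K$ and $(S\cap K)+f$ gives
$$\mu(S+f)\,\mu(S+f')=\mu(S)\,\mu(S+f+f').$$
This relation is symmetric in $f$ and $f'$, so it holds for every pair of distinct edges outside $S$.

Thus $\mu(S+f)/\mu(S)$ does not change when another edge is added to $S$. Adding all edges but $f$ shows that it equals $\lambda_f:=\mu(E)/\mu(E-f)$. Hence $\mu(S)=\mu(E)\prod_{f\notin S}\lambda_f^{-1}$ for every connected $S$. Giving the bridges of $G$ arbitrary weights, we conclude that $\mu$ is of type (I). □

## 3.6 Extension to Feasibility Constraints

Lemma 3.3.3 can also certify strategies that do replan. Let $\mu$ be a distribution on the $r$-subsets of a ground set $E$, such as the bases of a matroid. We must discover all $r$ hidden elements.

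The *price* of the $j$-th query to $e$ is $\pi_e(j)=\ln(c_eq_e^{1-j}/p_e)$, with $\pi_e(2)=\infty$ if $p_e=1$.

**Algorithm 2: Querying the most likely set**

```
D ← ∅;  j_e ← 1 for every element e
while |D| < r do
    Choose T ⊇ D maximizing the score u(T) = ln μ(T) − Σ_{e∈T} π_e(j_e)
    Query any e ∈ T \ D
    if "Yes" then D ← D + e else j_e ← j_e + 1
end
```

With unit costs and a common $p$, the set $T$ is a mode of the posterior distribution.

**Definition 3.6.1** ([DW92])**.** The function $\ln\mu$ is a *valuated matroid* if, for all $T,T'$ in the support and every $e\in T\setminus T'$, some $f\in T'\setminus T$ satisfies
$$\mu(T)\,\mu(T')\le\mu(T-e+f)\,\mu(T'+e-f).$$

This is the fixed-size form of gross substitutes. Examples include product weights on the bases of any matroid, and $\mu(T)\propto\exp\sum_i\varphi_i(|T\cap E_i|)$ for a laminar family $(E_i)$ and concave functions $\varphi_i$ [Mur03].

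**Theorem 3.6.2.** *The following are equivalent.*

1. *$\ln\mu$ is a valuated matroid.*
2. *Every implementation of Algorithm 2 is optimal, for all costs and all $(p_e)$.*
3. *Every implementation of Algorithm 2 is optimal, for all costs, when every $p_e=1$.*

The next lemma adapts the ascending auction argument of Kelso and Crawford [KC82].

**Lemma 3.6.3.** *Let $\ln\mu$ be a valuated matroid, and let $Y$ contain a set in the support. When run on $Y$, Algorithm 2 stops at a set that maximizes $\ln\mu(T)-\sum_{e\in T}\pi_e(N_e)$ over the $r$-subsets of $Y$.*

*Proof of Lemma 3.6.3.* The price of $e\in Y$ never exceeds $\pi_e(N_e)$, so the maximum score stays bounded below. We claim that some unconstrained maximizer of $u$ always contains $D$. This holds initially, and a "Yes" preserves it because no price changes.

Suppose that $e\in T$ answers "No" and $T$ ceases to be a maximizer. All sets containing $e$ lose the same amount, so a new maximizer $T'$ omits $e$. At the old prices, Definition 3.6.1 gives an $f$ with
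$$u(T-e+f)+u(T'+e-f)\ge u(T)+u(T').$$
Since $T$ was a maximizer, $u(T-e+f)\ge u(T')$. Neither of these two scores changes, so $T-e+f\supseteq D$ is a new maximizer. This proves the claim.

An element of sufficiently high price lies in no maximizer, so the algorithm stops. The final set $D$ maximizes $u$. Its elements have prices $\pi_e(N_e)$, and raising the other prices in $Y$ to $\pi_e(N_e)$ keeps it a maximizer. □

*Proof of Theorem 3.6.2.* **(1) ⇒ (2).** The proof of Lemma 3.3.3 applies unchanged, and only sets $Y$ of size $r$ or $r+1$ that contain a set in the support contribute. Sets of size $r$ contribute the same amount for all strategies that terminate on them.

On a set of size $r+1$, a truncated strategy leaves exactly one element $e$ undiscovered. Its contribution is smallest when $e$ maximizes
$$w_e(Y,N)=\mu(Y-e)\exp(\pi_e(N_e)).$$
Equivalently, $Y-e$ must maximize the objective of Lemma 3.6.3. Algorithm 2 achieves this for all $Y$ and $N$ simultaneously, so it is optimal.

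**(2) ⇒ (3)** is immediate.

**(3) ⇒ (1).** We use two known facts.

- The function $\ln\mu$ is a valuated matroid if and only if, for every $x\in\mathbb R^E$, the maximizers of $\ln\mu(T)-\sum_{e\in T}x_e$ are the bases of a matroid [Mur03, Theorem 6.30].
- A nonempty family of $r$-sets forms the bases of a matroid if and only if every edge of the convex hull of its indicator vectors joins sets that differ by one exchange [GGMS87].

Suppose (1) fails. Then for some $x$, the polytope of maximizers has an edge joining sets $T,T'$ with $|T\setminus T'|\ge2$. Perturbing $x$ by a small vector that exposes this edge makes $T$ and $T'$ the only maximizers. They remain the only maximizers on a relatively open subset $O$ of the hyperplane
$$H=\Big\{x:\ \sum_{e\in T}x_e-\sum_{e\in T'}x_e=\ln\mu(T)-\ln\mu(T')\Big\}.$$

Fix $a\in T\setminus T'$. For $x\in O$, set $c_e=\exp(x_e)$ and consider two implementations. The first begins by querying $a$. The second queries elements of $T'$ for as long as the answers are "Yes".

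The expected cost of a fixed strategy is the linear form $\sum_ec_e\Pr[e\text{ is queried}]$. The coefficient of $c_a$ is $1$ for the first implementation and at most $1-\mu(T')$ for the second. By (3), these two distinct forms agree at $c$.

There are finitely many deterministic noiseless strategies. So $O$ is covered by the zero sets of finitely many functions $\sum_eb_e\exp(x_e)$ with $b\ne0$. These functions are analytic, so one of them vanishes on all of $H$.

But the normal vector of $H$ has at least four nonzero entries, so no difference $x_e-x_f$ with $e\neq f$ is constant on $H$. The functions $\exp(x_e)$ are therefore linearly independent on $H$, a contradiction. □

## 3.7 Concluding Remarks & Future Work

Conditioning independent failures on connectivity creates correlations, but no strategy can use them to beat a fixed order. On a simple moldgraph with noisy queries, every other full-support distribution rewards adaptivity for some costs.

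The converse needs the costs to vary, as case (U) shows. It also needs noise. If $p=1$ and $\mu(S)=g(|S|)$, then $w_e=c_e\big(g(|Y|)+g(|Y|-1)\big)$ on the non-bridges, so querying the cheapest edges first is always optimal. A full characterization remains open for noiseless queries and for moldgraphs with parallel edges. It would also be useful to know for which distributions the bound (3.1) is tight up to a constant.

# Bibliography

[BD81] Y. Ben-Dov. Optimal testing procedures for special structures of coherent systems. *Management Science*, 1981.

[Bla65] W. L. Black. Discrete sequential search. *Information and Control*, 1965.

[Bru69] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1969.

[CGT+20] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. *FOCS*, 2020.

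[Cho26] M. Choi. Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097, 2026.

[DHKS26] H. Diwan, L. Hellerstein, S. Khanna, and J. Song. Stochastic minimum spanning tree identification with binary weights. arXiv:2610.40844, 2026.

[DW92] A. Dress and W. Wenzel. Valuated matroids. *Advances in Mathematics*, 1992.

[FGP+23] D. Fotakis, E. Gergatsouli, C. Pipis, M. Stouras, and C. Tzamos. Graph connectivity with noisy queries. *MFCS*, 2023. arXiv:2208.10423.

[GGMS87] I. Gelfand, M. Goresky, R. MacPherson, and V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 1987.

[GJSS19] A. Gupta, H. Jiang, Z. Scully, and S. Singla. The Markovian price of information. *IPCO*, 2019.

[GMS26] R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

[KC82] A. Kelso and V. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

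[KWW16] R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. *EC*, 2016.

[MM70] A. Meir and J. W. Moon. The distance between points in random trees. *Journal of Combinatorial Theory*, 1970.

[Mur03] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[NKN20] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 2020. arXiv:1606.01530.

[Ras60] G. Rasch. *Probabilistic Models for Some Intelligence and Attainment Tests*. 1960.

[Sin18] S. Singla. The price of information in combinatorial optimization. *SODA*, 2018.

[SK75] F. H. Smith and G. Kimeldorf. Discrete sequential search for one of many objects. *Annals of Statistics*, 1975.

[Sto22] M. Stouras. *Data-Driven Algorithms for Graph Connectivity Problems* (title translated from Greek). Diploma thesis, National Technical University of Athens, 2022.

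[Wei79] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

# Appendix A. Omitted Proofs

*Proof of Theorem 3.4.1.* We eliminate $g$ by comparing pairs of edges, as is done for the Rasch model [Ras60]. For $e\ne f$, let
$$P_{ef}=\Pr[e\in S,\ f\notin S,\ S-e+f\text{ is connected}].$$
This is the sum of $\mu(Y-f)$ over the connected sets $Y$ in which both $e$ and $f$ are non-bridges. Hence $\lambda_fP_{ef}=\lambda_eP_{fe}$.

**Estimating the weights.** Fix a small $\eta>0$. By Hoeffding's inequality, $O(\eta^{-2}\log(m/\delta))$ samples give estimates $\hat P_{ef}$ that are all within $\eta$ of $P_{ef}$, with probability at least $1-\delta$. Assume this holds, and solve the linear system
$$1\le\hat\lambda_e\le\eta^{-m},\qquad|\hat\lambda_f\hat P_{ef}-\hat\lambda_e\hat P_{fe}|\le2\eta(\hat\lambda_e+\hat\lambda_f)\quad\text{for all }e\neq f.$$

To see that it is feasible, sort the true weights, scale the smallest to $1$, and cap each consecutive ratio at $1/\eta$. A ratio $\lambda_e/\lambda_f\le1$ is either unchanged, or is at most $\eta$ both before and after. The capping and the estimation error therefore each contribute at most $\eta(\hat\lambda_e+\hat\lambda_f)$.

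Every solution satisfies
$$\hat\lambda_e(P_{fe}-3\eta)\le\hat\lambda_f(P_{ef}+3\eta).\tag{A.1}$$
We output the FO strategy whose keys $\hat\kappa$ are those of case (U), computed from $\hat\lambda$.

**Bounding the excess cost.** Fix a connected $Y$ and a vector $N$. Let $\hat B$ be the tree that this strategy discovers, and let $B$ be the tree discovered with the true weights. By Brualdi's exchange theorem [Bru69], there is a bijection $e\mapsto f$ from $\hat B\setminus B$ to $B\setminus\hat B$ such that each $\hat B-e+f$ is a spanning tree.

Both $e$ and $f$ are non-bridges of $Y$. Also $\hat\kappa_e(N_e)\le\hat\kappa_f(N_f)$, because $\hat B$ is a minimum spanning tree for these keys. So $w(\hat B)-w(B)$ is at most the sum of $(w_e-w_f)^+$ over all ordered pairs of non-bridges that satisfy this inequality.

Put $i=N_e-1$ and $j=N_f-1$, an outcome of probability $p^2q^{i+j}$. The difference $w_e-w_f$ is a nonnegative factor depending on $Y$ times a quantity independent of $Y$. We may therefore sum over $Y$ inside the positive part. By Lemma 3.3.3 and Theorem 3.3.2, the excess cost is at most
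$$\sum_{e\ne f}\ \sum_{i,j\,:\ \hat\lambda_eq^i\ge\hat\lambda_fq^j}p\,\big(P_{fe}\,q^j-P_{ef}\,q^i\big)^+ .$$

For these $i$ and $j$, inequality (A.1) gives $(P_{fe}-3\eta)q^j\le(P_{ef}+3\eta)q^i$. Each positive part is thus at most $\min(6\eta,q^j)\le\sqrt{6\eta}\,q^{j/2}$.

If $p=1$, only $i=j=0$ occurs, and the excess is at most $6\eta m^2$. Otherwise the bounds on $\hat\lambda$ force $i\le j+d$, where $d=m\ln(1/\eta)/p$. Using $1-\sqrt q\ge p/2$, the excess is at most
$$m^2p\sqrt{6\eta}\,\sum_{j\ge0}(j+1+d)\,q^{j/2}\ \le\ \frac{m^2\sqrt{6\eta}\,\big(4+2m\ln(1/\eta)\big)}{p}.$$
In both cases this is at most $\epsilon$ for some $\eta$ with $1/\eta=\mathrm{poly}(m,1/p,1/\epsilon)$. The linear system then has polynomial bit size, so it can be solved in polynomial time. □
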